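# Learning over networks under subspace constraints: Hardness of the combination matrix design and doubly exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose parameters are constrained to a $P$-dimensional subspace can replace the projection step of gradient descent by a local combination step. This requires a *feasible* matrix: one that is supported on their graph and whose powers converge to the projector. We ask how hard it is to decide whether such a matrix exists, and how fast the best one can be, for $N$ scalar agents on an undirected graph. For $P=1$, feasibility is decidable in polynomial time, and every feasible network with a bounded integer basis admits an inverse polynomial spectral gap. Both properties break down for complex subspaces of dimension two and real subspaces of dimension three. Feasibility becomes complete for the existential theory of the reals, and hence NP-hard. Moreover, there are feasible networks with bounded integer bases on which every feasible matrix has spectral gap $2^{-2^{\Omega(N)}}$. On these networks, the adapt-then-combine strategy with feasible matrices needs doubly exponentially many iterations to solve a perfectly conditioned quadratic problem. Real subspaces of dimension two are left open.

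## I. Introduction

In consensus optimization, choosing combination weights is easy. Every connected undirected graph supports a symmetric matrix whose powers converge to the averaging operator with an inverse polynomial spectral gap, and the fastest such matrix solves a convex program [3].

Multitask networks need more than averaging. Nassif, Vlaski, and Sayed [1], [2] study the problem

$$
w^o=\arg\min_{w}\ \sum_{k=1}^N J_k(w_k)\quad\text{subject to}\quad w=\mathrm{col}\{w_1,\dots,w_N\}\in\mathcal R(\mathcal U), \tag{1}
$$

where $J_k$ is the cost of agent $k$ and $\mathcal U$ has $P$ linearly independent columns. They solve it with the adapt-then-combine strategy

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\,\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\qquad
\boldsymbol w_{k,i}=\sum_{\ell\in\mathcal N_k}A_{k\ell}\boldsymbol\psi_{\ell,i}, \tag{2}
$$

where $\mathcal N_k$ consists of $k$ and its neighbors. The powers of $\mathcal A=[A_{k\ell}]$ must converge to the orthogonal projector $\mathcal P_{\mathcal U}$ onto $\mathcal R(\mathcal U)$. By [1, Lemma 1], the requirements on $\mathcal A$ are

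$$
\mathcal A\mathcal U=\mathcal U,\qquad \mathcal U^*\mathcal A=\mathcal U^*,\qquad \rho(\mathcal A-\mathcal P_{\mathcal U})<1,\qquad A_{k\ell}=0\ \text{ for }\ell\notin\mathcal N_k. \tag{3}
$$

We call such a matrix *feasible*, and we call $1-\rho(\mathcal A-\mathcal P_{\mathcal U})$ its *gap*. A *network* is a graph together with $\mathcal U$. It is feasible if it admits a feasible matrix.

Under convexity and noise assumptions, [1, Theorem 1] shows that any feasible matrix gives steady-state mean-square error $O(\mu)$ once $\mu$ is small enough. Two questions remain. The first is whether (3) can be solved efficiently. The authors of [1] describe it as challenging, and compute Hermitian solutions, for which the problem is convex. The second is whether a good choice of $\mathcal A$ always makes the guarantee effective after a reasonable number of iterations.

Conditions (3) appeared earlier in distributed denoising [4]. They also underlie later algorithms with bias correction [5], [7] and quantization [6], whose guarantees presuppose a feasible matrix. Graph filters [8] were proposed partly because (3) excludes many topologies. We know of no earlier hardness result for (3), nor of a doubly exponential bound that holds for all of its solutions.

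The closest complexity results concern other problems. Weight design for consensus is NP-hard when degree budgets are added [9]. Stabilization by static output feedback is NP-hard with bounded gains [10] and, by recent work, without bounds [11]–[14]. In those problems the plant is prescribed. In (3) the designer chooses every weight, in both directions of every link, and the only data besides the graph are $P$ numbers per agent.

We solve the case $P=1$ in Section II. In Section III we show that networks with $P=2$ in the complex case, or $P=3$ in the real case, can force a prescribed space of block-diagonal matrices to appear inside every feasible matrix. It follows that feasibility is $\exists\mathbb R$-complete and that the best gap can be doubly exponentially small. We also show that it is never worse than doubly exponentially small. In the complex setting of [1], the transition therefore occurs exactly between $P=1$ and $P=2$. Section IV applies the construction to the link-addition problem of [2].

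The reduction starts from the theorem of Mnëv and Shor on point configurations [16]–[18]. Repeated squaring is a standard source of doubly exponential numbers, as in [19] and in Khachiyan's semidefinite program (see [20]). Stabilization by large skew-symmetric terms is also classical; see [21]. The new ingredients are the embedding in fixed dimension and blocks that remain effective when arbitrary complex weights are allowed.

**Notation:** We write $(\cdot)^\top$ for the transpose, $(\cdot)^*$ for the conjugate transpose, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm j=\sqrt{-1}$. The $k$-th row $u_k$ of $\mathcal U$ is the *vector of agent $k$*. The rows of $I_P$ are $e_1,\dots,e_P$, the columns of $I_N$ are $f_1,\dots,f_N$, and $\mathbb 1$ is the all-ones column. For complex data, "integer" means Gaussian integer. A matrix is *stable* if all its eigenvalues have positive real part. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP [18].

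## II. Feasible combination matrices

Throughout, graphs are undirected, each $w_k$ is a scalar, and $\mathcal U$ is an $N\times P$ integer matrix with $P<N$. For the study of (3), scalar agents entail no loss: an agent with a vector parameter is equivalent to a clique of scalar agents with common neighbors.

Introduce the linear space

$$
\mathcal L=\{L\in\mathbb C^{N\times N}:\ L\mathcal U=0,\ \ \mathcal U^*L=0,\ \ L_{k\ell}=0\text{ for }\ell\notin\mathcal N_k\}.
$$

Every member of $\mathcal L$ leaves $\mathcal R(\mathcal U)^\perp$ invariant.

**Lemma 1** (Feasibility and stability). *A network is feasible if and only if some $L\in\mathcal L$ is stable on $\mathcal R(\mathcal U)^\perp$. A real $L$ gives a real feasible matrix. If $\mathcal A$ is feasible, then every eigenvalue $\lambda$ of $I-\mathcal A$ on $\mathcal R(\mathcal U)^\perp$ satisfies*

$$
|\lambda|^2<2\,\mathrm{Re}\,\lambda,\qquad\text{and hence}\qquad|\lambda|<2. \tag{4}
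$$

*Proof.* The linear conditions in (3) say that $I-\mathcal A\in\mathcal L$. The spectral condition says that $|1-\lambda|<1$ for each such $\lambda$, which is (4). Conversely, if $L$ is stable on $\mathcal R(\mathcal U)^\perp$, then $I-sL$ is feasible for small $s>0$. ∎

For $P=1$, call agent $k$ *null* if $u_k=0$. Let $C_1,\dots,C_\nu$ be the connected components that remain after deleting the null agents.

**Theorem 1** (One-dimensional subspaces). *Let $P=1$. The network is feasible if and only if one can choose $\nu-1$ distinct null agents, and for each of them two components adjacent to it, so that these pairs form a spanning tree on $\{C_1,\dots,C_\nu\}$. This condition can be tested in polynomial time. When it holds and $|u_k|\le B$ for all $k$, some feasible matrix has gap at least $(NB)^{-O(1)}$. A Hermitian feasible matrix exists if and only if $\nu=1$.*

*Proof.* See Appendix A. ∎

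**Remark 1.** (Hermitian designs). Take a path with an odd number $N\ge3$ of agents and $\mathcal U=\mathrm{col}\{1,0,1,0,\dots,1\}$. It is feasible. A Hermitian design needs $(N-1)/2$ additional links, since each link reduces $\nu$ by at most one. Thus the convex restriction of [1], [2] can miss feasible networks, and the symmetrization suggested in [7] can destroy feasibility. A lower bound for (3) must cover non-Hermitian matrices.

**Remark 2.** (Stress matrices). When $\mathcal U$ is real and its first column is $\mathbb 1$, the real symmetric members of $\mathcal L$ are the equilibrium stress matrices of rigidity theory [15]. The flow networks in Appendix B borrow the picture of forces balancing at a joint.

## III. Lower bound analysis

### A. Modeling conditions

We treat the two cases of Table I together. Its last two rows are used in Appendix B.

**Table I.** The two cases of the construction.

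| Quantity | Complex case | Real case |
|---|---|---|
| Subspace dimension $P$ | $2$ | $3$ |
| Entries of $\mathcal U$ and of $T_1,\dots,T_q$ | $\mathbb Z+\mathrm j\mathbb Z$ | $\mathbb Z$ |
| Each $T_v$ is | Hermitian | symmetric or skew-symmetric |
| Field $\mathbb K$ of flow values | $\mathbb R$ | $\mathbb C$ |
| Matrix $U_1$ | $\mathbb 1\mathbb 1^\top+\mathrm jI_2$ | rows $e_2,e_3,e_1$ |

**Assumption 1** (Target space). *The nonzero $n\times n$ matrices $T_1,\dots,T_q$ are block diagonal with $P\times P$ blocks, and are as in one column of Table I. Their entries have modulus at most $B$.*

Write $T(\omega)=\sum_v\omega_vT_v$ and $\mathcal M=\{T(\omega):\omega\in\mathbb C^q\}$. The *size* of this family is $n$ plus its total number of nonzero entries.

### B. Embedding a matrix space into a network

**Theorem 2** (Embedding in fixed dimension). *Under Assumption 1, one can construct in polynomial time a connected network and a real $N\times n$ matrix $\Omega$ with $\Omega^\top\Omega=I_n$ and $\Omega^\top\mathcal U=0$. The number of agents is at most a constant times the size of the family. The matrix $\mathcal U$ is as in Table I, with entries of modulus $O(B)$. Moreover:*

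*(a) For every $L\in\mathcal L$ there is $T\in\mathcal M$ such that*

$$
L\Omega=\Omega T,\qquad \Omega^\top L=T\Omega^\top. \tag{5}
$$

*(b) The network is feasible if and only if $\mathcal M$ contains a stable matrix. In the real case, a real stable matrix gives a real feasible matrix.*

*Proof.* See Appendix B. ∎

The construction keeps three copies of $T$. Other agents constrain the weights of these copies, but interact only with differences between their states. The average of the three copies is then decoupled from the rest of the network, whatever weights are chosen.

We apply Theorem 2 to finite systems of the form

$$
\|F_mx\|>\|F'_mx\|\quad\text{for all }m,\qquad x\in\mathbb R^d, \tag{6}
$$

where $F_m,F'_m\in\mathbb Z^{2\times d}$ are nonzero.

**Lemma 2** (Encoding norm inequalities). *Suppose the entries of the matrices in (6) are bounded by an absolute constant. In either case of Table I, one can compute in polynomial time a family satisfying Assumption 1 with $B=O(1)$, whose size is linear in the number of nonzero entries in (6). The first block of every $T\in\mathcal M$ has the form $\sigma I_P$. Moreover:*

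*(a) If (6) is solvable, then $\mathcal M$ contains a stable matrix, which can be taken real in the real case.*

*(b) If $T\in\mathcal M$ is stable, then some $x\in\mathbb R^d$ satisfies, for all $m$,*

$$
\|F_mx\|-\|F'_mx\|>\mathrm{Re}\,\sigma>0,\qquad \|F_mx\|\le13\,\rho(T). \tag{7}
$$

*Proof.* See Appendix C. ∎

### C. Complexity of the feasibility problem

**Theorem 3** (Hardness in fixed dimension). *Deciding whether (3) has a solution is $\exists\mathbb R$-complete for complex $\mathcal U$ and every fixed $P\ge2$. It is also $\exists\mathbb R$-complete for real $\mathcal U$ and every fixed $P\ge3$, whether $\mathcal A$ is required to be real or allowed to be complex. Hardness holds for connected graphs with the entries of $\mathcal U$ bounded by an absolute constant.*

*Proof.* See Appendix D. ∎

### D. Spectral gap and convergence time

**Theorem 4** (Doubly exponential lower bound). *There is an absolute constant $c>0$ with the following property. In either case of Table I, and for arbitrarily large $N$, there is a connected feasible network, with the entries of $\mathcal U$ bounded by an absolute constant, such that:*

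*(a) Every feasible matrix, real or complex, has gap at most $\epsilon_N=2^{-2^{cN}}$.*

*(b) There are quadratic costs with gradients $w_k-b_k$, where $\|b\|^2=2$ and $\|w^o\|=1$, for which the following holds. Run (2) from $\boldsymbol w_{-1}=0$ with exact or unbiased gradients, any deterministic step-sizes $\mu_i\in[0,2]$, and any deterministic sequence of feasible matrices $\mathcal A_i$. Then*

$$
\mathbb E\|w^o-\boldsymbol w_i\|^2>\frac14\qquad\text{whenever}\qquad i+1\le\frac{1}{8\epsilon_N}.
$$

*Conversely, for any $P$, every feasible network whose matrix $\mathcal U$ has $\tau$-bit integer entries admits a feasible matrix with gap at least $2^{-\tau2^{O(N^2)}}$.*

*Proof.* See Appendix E. ∎

**Remark 3.** (Scope). Theorem 4 shows that feasibility alone cannot give strategy (2) a polynomial, or even singly exponential, iteration bound, however the feasible matrices are designed. It is a worst-case statement: our networks have a few agents of high degree, and $\mathcal U$ has zero and repeated rows. It does not apply to algorithms outside (2)–(3), such as consensus on the $P$ coordinates of $w$ in the basis $\mathcal U$.

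## IV. Adding links to an infeasible network

When a network is infeasible, [2] proposes to add as few links as possible, and uses a convex surrogate for this objective. At most $PN$ links are ever needed. Indeed, choose $P$ agents with independent vectors and join them to all agents. For every other agent $k$, let $c_k\perp\mathcal R(\mathcal U)$ be supported on $k$ and the chosen agents, with $k$-th entry one. These vectors span $\mathcal R(\mathcal U)^\perp$, so Lemma 1 applies to $\sum_kc_kc_k^*$.

In the worst case, little more can be certified efficiently.

**Corollary 1** (Link addition). *Fix $\epsilon\in(0,1)$. For complex $\mathcal U$ with $P=2$, and for real $\mathcal U$ with $P=3$, it is NP-hard to distinguish feasible networks from networks that need at least $N^{1-\epsilon}$ additional links.*

*Proof.* Apply Lemma 2 and Theorem 2 to a system (6) with bounded entries, and let $N_0$ be the number of agents. Solvability of such systems is NP-hard by Appendix D. Make $R\ge(2N_0)^{1/\epsilon}$ copies of the network, with $R$ polynomial in $N_0$, sharing only the hubs defined in Appendix B. The result is the network for a direct sum of $R$ independent copies of $\mathcal M$. It is feasible if (6) is solvable.

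If fewer than $R/2$ links are added, some copy has no new link at any of its non-hub agents. The proof of (5) for this copy uses only the balance equations at these agents, so it remains valid. Feasibility would then give a stable $T\in\mathcal M$, and hence a solution of (6). Finally, $N\le RN_0$ gives $N^{1-\epsilon}\le R/2$. ∎

## V. Conclusion

For one-dimensional subspaces, feasibility has a combinatorial characterization and comes with an inverse polynomial gap when the basis is bounded. With two complex or three real dimensions, it is $\exists\mathbb R$-complete and may come with only a doubly exponentially small gap. Efficient design methods and useful finite-time guarantees for (2) therefore need assumptions beyond feasibility and small $P$. Two questions remain open: the case of real $\mathcal U$ with $P=2$, and the true top exponent in Theorem 4, which lies between orders $N$ and $N^2$.

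## Appendix A. Proof of Theorem 1

Write $u=\mathcal U$, and let $u^{(a)}$ agree with $u$ on $C_a$ and vanish elsewhere.

*Necessity.* Let $\mathcal A$ be feasible and $L=I-\mathcal A$, so that $\ker L$ is spanned by $u$. Distinct components are not adjacent and $Lu=0$. Hence $Lu^{(a)}$ vanishes at every non-null agent.

For null agents $z$, put $E_{za}=(Lu^{(a)})_z$. The kernel of $E$ is spanned by $\mathbb 1$, so $E$ has $\nu-1$ independent rows. Row $z$ sums to zero and is supported on the components adjacent to $z$. It is therefore a linear combination of signed incidence vectors of pairs of such components. Expand a nonzero minor of order $\nu-1$ multilinearly in its rows. Some term is nonzero, and it selects one pair from each row with independent incidence vectors. These pairs form a spanning tree.

If $\mathcal A$ is Hermitian, then $L\succeq0$ and $(u^{(a)})^*Lu^{(a)}=0$. Thus every $u^{(a)}$ lies in $\ker L$, and $\nu=1$.

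*Sufficiency.* For non-null $k,\ell$, define $d_{k\ell}$ by $d_{k\ell}^*v=v_k/u_k-v_\ell/u_\ell$. For each chosen null agent $z$, put $d_z=d_{k\ell}$, where $k,\ell$ are neighbors of $z$ in its two chosen components. Set

$$
L=\sum_{\{k,\ell\}}d_{k\ell}d_{k\ell}^*+\sum_{z\text{ null}}f_zf_z^*+\sum_{z\text{ chosen}}(d_zf_z^*-f_zd_z^*),
$$

where the first sum runs over edges between non-null agents. Then $L\in\mathcal L$, and $L$ is Hermitian if $\nu=1$. Nonzero integers have modulus at least one, so $\|L\|\le\kappa:=3N^2$.

Let $Lv=\lambda v$ with $v\perp u$ and $\|v\|=1$. Then

$$
\eta^2:=\mathrm{Re}\,\lambda=\sum_{\{k,\ell\}}|d_{k\ell}^*v|^2+\sum_{z\text{ null}}|v_z|^2 .
$$

For a chosen $z$, row $z$ reads $v_z-d_z^*v=\lambda v_z$, so $|d_z^*v|\le(1+\kappa)\eta$. The edges and the chosen pairs connect all non-null agents. Hence all ratios $v_k/u_k$ lie within $N(1+\kappa)\eta$ of a common value $t$, and

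$$
1\le\|v-tu\|\le\big(BN^{3/2}(1+\kappa)+1\big)\eta=:\eta/\eta_0 .
$$

With $s=\eta_0^2/\kappa^2$ we obtain $|1-s\lambda|^2\le1-\eta_0^4/\kappa^2$. Thus $I-sL$ is feasible with the stated gap.

*Algorithm.* Consider all triples consisting of a null agent and two components adjacent to it. We seek $\nu-1$ triples that are independent both in the graphic matroid on the components and in the partition matroid on the null agents. Matroid intersection decides this in polynomial time [22]. ∎

## Appendix B. Proof of Theorem 2

The space $\mathcal L$ is closed under conjugate transposition, so it is the complex span of its Hermitian members. A Hermitian matrix $H$ supported on the graph belongs to $\mathcal L$ exactly when every agent $k$ is *balanced*:

$$
\sum_{\ell}H_{k\ell}u_\ell=0. \tag{8}
$$

We build the network in five steps. The only edges are those listed.

### Step 1. Hubs and anchors

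There are $P$ mutually adjacent *hubs*, with vectors $e_1,\dots,e_P$. Certain agents introduced below are *anchors*. Each anchor is adjacent to all hubs.

When constructing members of $\mathcal L$, we may ignore (8) at hubs and anchors. To see this, let $V$ collect the vectors of the non-hub agents. Let $H_0$ be a Hermitian matrix supported on their subgraph and balanced at all agents other than anchors. Then

$$
H=\begin{bmatrix}H_0&-H_0V\\-V^*H_0&V^*H_0V\end{bmatrix}
$$

annihilates $\mathcal U=\mathrm{col}\{V,I_P\}$. It is supported on the graph because only anchor rows of $H_0V$ can be nonzero.

### Step 2. Core agents and readers

Take $U_1$ from Table I, and set

$$
U_0=I_P,\qquad U_2=-U_0-U_1,\qquad G=I_P+\mathbb 1\mathbb 1^\top .
$$

All four matrices are invertible. Let $u_{a\alpha}$ be row $a$ of $U_\alpha$, and let $g_b$ be row $b$ of $G$. For each diagonal block of the target space, introduce the following agents, where $1\le a,b\le P$.

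- *Core agents* $(a,\alpha)$, for $\alpha\in\{0,1,2\}$, have vectors $u_{a\alpha}$. For each $\alpha$, these $P$ agents form a clique.
- *Readers* $r=(a,\alpha,b)$, for $\alpha\in\{1,2\}$, have vectors $g_b$. Reader $r$ is adjacent to $(a,\alpha)$ and $(a,0)$.
- Each reader $r$ is also adjacent to its own *tap* $m(r)$, which has vector $\delta_{a\alpha}=u_{a\alpha}-u_{a0}$.

For a Hermitian $H$, let $X_\alpha$ be its submatrix on clique $\alpha$. Call $y_r=H_{m(r),r}$ the *signal* of reader $r$, and arrange the signals in matrices $Y_\alpha=[y_{(a,\alpha,b)}]_{a,b}$. We shall enforce

$$
Y_\alpha G=TU_\alpha,\qquad\alpha=1,2, \tag{9}
$$

where $T$ here denotes the relevant block of $T(\omega)$ for some $\omega\in\mathbb K^q$. In the complex case this block is Hermitian.

**Claim.** *Given (9), the core agents and readers are balanced if and only if*

$$
X_0=X_1=X_2=T,\qquad H_{(a,\alpha),r}=-y_r,\qquad H_{(a,0),r}=y_r,\qquad H_{rr}=0 \tag{10}
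$$

*for every reader $r=(a,\alpha,b)$.*

Substitution, using $U_0+U_1+U_2=0$, shows that (10) gives balance. For the converse, the balance equation of reader $r$ is

$$
\big(H_{r,(a,\alpha)}+\bar y_r\big)u_{a\alpha}+\big(H_{r,(a,0)}-\bar y_r\big)u_{a0}+H_{rr}g_b=0. \tag{11}
$$

In the real case, $u_{a\alpha}$ and $u_{a0}$ span a coordinate plane, while $g_b$ has no zero entry. All three coefficients in (11) therefore vanish. Balance at the core agents now gives $X_\alpha U_\alpha=TU_\alpha$ for $\alpha=0,1,2$, which proves (10).

In the complex case, subtract the Hermitian solution (10). We may then assume that $T$ and all signals vanish. The coordinate of (11) other than the $a$-th shows that $H_{r,(a,\alpha)}$ is a nonzero real multiple of the real number $H_{rr}$. Balance at the core then shows that $X_\alpha U_\alpha$ is real for $\alpha=1,2$.

Write $U_\alpha=\pm(R+\mathrm jI_2)$, where $R$ is real symmetric with trace $2$ or $4$. Write $X_\alpha=S+\mathrm jK$, with $S$ real symmetric and $K$ real skew-symmetric. The imaginary part of $X_\alpha U_\alpha$ gives $S=-KR$. Symmetry of $S$ then yields

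$$
0=KR+RK=(\mathrm{Tr}\,R)\,K,
$$

where the last identity holds because the matrices are $2\times2$. Thus $X_1=X_2=0$. Since $G$ is invertible, all entries $H_{(a,\alpha),r}$ vanish. Equation (11) then gives $H_{rr}=H_{r,(a,0)}=0$, and balance on clique $0$ gives $X_0=0$. This proves the claim.

### Step 3. Junctions and pipes

A *junction* is an agent with vector $e_1$ whose neighbors all have first coordinate zero. The *flow* from a neighbor $m$ into $k$ is $H_{km}u_m\in\{0\}\times\mathbb C^{P-1}$. We identify this space with $\mathbb K^2$, using $\mathbb C=\mathbb R^2$ in the complex case. A junction $k$ is balanced exactly when $H_{kk}=0$ and its incoming flows sum to zero.

Let $k,\ell$ be junctions, or anchors with vector $e_1$, and let $d\in\mathbb Z^2\setminus\{0\}$. A *pipe of direction $d$* between them is a set of new agents that can be balanced exactly when the flows into $k$ and $\ell$ are $td$ and $-td$ for some $t\in\mathbb K$. We say that the pipe *carries* $t$.

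In the real case, a pipe is a single agent $m$ with vector $(0,d)$, adjacent to $k$ and $\ell$. Its balance equation says $H_{mk}+H_{m\ell}=0$ and $H_{mm}=0$, as required.

In the complex case, regard $d$ as a complex number. Use a path $k,m,p,m',\ell$ with $u_m=u_{m'}=e_2$ and $u_p=(1,d)$, and attach to $m'$ an anchor with vector $e_2$. Balance at $m$ says

$$
H_{mp}=-H_{mk},\qquad H_{mm}=d\,\overline{H_{km}} .
$$

Since $H_{mm}$ is an arbitrary real number, the second equation says $H_{km}\in\mathbb Rd$. Balance at $p$ says $H_{pp}=0$ and $H_{pm'}=-H_{pm}$. At $m'$, the anchor absorbs the second coordinate, and the first says $H_{m'\ell}=-H_{m'p}$. Together these give $H_{\ell m'}=-H_{km}$, as required.

Pipes and junctions implement the following operations.

- *Free variable.* A pipe that starts at an anchor can carry any value. A pipe that ends at an anchor discards its value.
- *Change of direction.* Let $d,d'$ be independent in $\mathbb K^2$. Take a junction with an incoming pipe of direction $d$ and outgoing pipes of directions $d'$ and $d-d'$. All three must carry the same value. Discard the last one. Two such junctions in series convert between any two nonzero directions.
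- *Splitting and copying.* Outgoing pipes of directions $(1,0)$ and $(0,1)$ carry the two coordinates of an incoming flow. Converting to direction $(1,1)$ and then splitting copies a value.
- *Linear equation.* To impose $\sum_lc_lt_l=0$ with nonzero $c_l\in\mathbb Z$, convert a copy of each $t_l$ to direction $(c_l,0)$ and end these pipes at a common junction.

We can therefore impose exactly any homogeneous linear system over $\mathbb K$ with coefficients in $\mathbb Z$, using a constant number of agents per variable and per nonzero coefficient.

### Step 4. Enforcing (9)

For each reader $r$, extend the edge to its tap $m=m(r)$ to a path $r,m,m',k$. Here $u_{m'}=e_2$, and $k$ is a new junction. The vectors along the path are $g_b,\delta_{a\alpha},e_2,e_1$. Consecutive ones are not parallel: in the real case $\delta_{a\alpha}$ has exactly two nonzero entries, and in the complex case the ratio of its entries is not real.

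Give each of $m$ and $m'$ its own $P-1$ anchors. Choose their integer vectors to span a hyperplane that contains the vector of that agent, but neither of the vectors of its two neighbors on the path. Write these hyperplanes as $\ker\phi$ and $\ker\phi'$. The two agents can be balanced exactly when

$$
\phi(g_b)H_{mr}+\phi(e_2)H_{mm'}=0,\qquad \phi'(\delta_{a\alpha})H_{m'm}+\phi'(e_1)H_{m'k}=0 .
$$

Thus $H_{km'}=\gamma_ry_r$, where $\gamma_r\ne0$ belongs to a fixed finite set of Gaussian rationals and is real in the real case. Splitting the flow at $k$ makes its coordinates available as variables for Step 3.

Introduce free variables $\omega_1,\dots,\omega_q\in\mathbb K$, and impose (9) for every block. In the complex case, impose its real and imaginary parts separately. After multiplication by an absolute constant, the coefficients lie in $\mathbb Z$ and have modulus $O(B)$. The number of nonzero coefficients is linear in the size of the family.

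Let $\Omega$ have one column for each block and each index $a$, namely

$$
\tfrac1{\sqrt3}\big(f_{(a,0)}+f_{(a,1)}+f_{(a,2)}\big).
$$

These columns are orthonormal, and $\Omega^\top\mathcal U=0$. By (10), the two core entries in the row of each reader cancel. Hence every Hermitian $H\in\mathcal L$ satisfies (5) for some $T\in\mathcal M$. Conversely, every Hermitian $T\in\mathcal M$ occurs: define the signals by (9), use (10), route the flows, and apply Step 1.

Both $\mathcal L$ and $\mathcal M$ are spanned by their Hermitian members. For the network built so far, (5) therefore defines a linear map from $\mathcal L$ onto $\mathcal M$.

### Step 5. Stabilizing the remaining modes

Consider the following linear functionals of $v$.

- For every agent $k$ that is neither a hub nor a core agent, take $v_k-u_kv_{\rm hub}$, where $v_{\rm hub}\in\mathbb C^P$ collects the hub entries.
- For every block, every $a$, and $\alpha=1,2$, take $v_{(a,\alpha)}-v_{(a,0)}-v_m$, where $m$ is the tap of reader $(a,\alpha,1)$.

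For each functional, add an agent $z$ with $u_z=0$, and write the functional as $c_z^*v$. For the first type, join $z$ to $k$ and to all hubs. For the second type, join it to the three agents involved. The network is now connected and has the stated size. Each $c_z^*$ annihilates both $\mathcal U$ and $\Omega$.

Since $u_z=0$, the earlier balance equations are unchanged. The vectors of the neighbors of $z$ satisfy exactly one linear relation up to scale. Hence the off-diagonal part of row $z$ is a multiple of $c_z^*$. The space $\mathcal L$ thus gains exactly the span of the matrices $f_zf_z^*$, $f_zc_z^*$, and $c_zf_z^*$. These annihilate $\Omega$ on both sides. This proves (a), and the map $L\mapsto T$ is still onto.

Let $\mathcal V=(\mathcal R(\mathcal U)+\mathcal R(\Omega))^\perp$, which is invariant under every member of $\mathcal L$. We claim that

$$
Z=\sum_z\big(f_zf_z^*+c_zf_z^*-f_zc_z^*\big)\in\mathcal L
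$$

is stable on $\mathcal V$. Suppose $Zv=\lambda v$ with $v\in\mathcal V$ and $\mathrm{Re}\,\lambda\le0$. Since $\mathrm{Re}(v^*Zv)=\sum_z|v_z|^2$, every $v_z$ vanishes. Row $z$ then gives $c_z^*v=0$. Consequently, $v-\mathcal Uv_{\rm hub}$ vanishes outside the core and is constant on each triple $(a,0),(a,1),(a,2)$. Thus $v\in\mathcal R(\mathcal U)+\mathcal R(\Omega)$, so $v=0$.

Now let $T\in\mathcal M$ be stable, and choose $L\in\mathcal L$ satisfying (5). The matrix $L+\gamma Z$ acts as $T$ on $\mathcal R(\Omega)$. It is stable on $\mathcal V$ for large $\gamma>0$, because $Z+L/\gamma\to Z$. Lemma 1 gives feasibility. In the real case with real $T$, the matrices $\mathcal U$, $\Omega$, and $Z$ are real, so we may first replace $L$ by its real part.

Conversely, if $\mathcal A$ is feasible, then the matrix $T$ associated with $I-\mathcal A$ is stable by (4) and (5). This proves (b). ∎

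## Appendix C. Proof of Lemma 2

We list the blocks of $T$ as linear functions of complex parameters, which include a scalar $\sigma$ and a vector $\omega\in\mathbb C^d$. The $T_v$ are the nonzero coefficient matrices of the parameters. Assumption 1 and the size bounds can be read from the lists. Put

$$
\varepsilon=\mathrm{Re}\,\sigma,\qquad x=\mathrm{Re}\,\omega,\qquad r_m=\|F_mx\|,\qquad r'_m=\|F'_mx\|.
$$

The solution set of (6) is open and $F'_m\ne0$. When proving (a), we may therefore choose a solution with $r_m>r'_m>0$ for all $m$.

### Complex case

For $h\in\mathbb C^3$, let

$$
S(h)=\begin{bmatrix}h_3&h_1-\mathrm jh_2\\h_1+\mathrm jh_2&-h_3\end{bmatrix}.
$$

Its eigenvalues are $\pm\sqrt{h^\top h}$. For real $h$, it is Hermitian with norm $\|h\|$.

Write $h=\alpha+\mathrm j\beta$ with $\alpha,\beta$ real, and let $\lambda$ be an eigenvalue of $S(h)$. Then $(\mathrm{Re}\,\lambda)(\mathrm{Im}\,\lambda)=\alpha^\top\beta$ and $|\mathrm{Im}\,\lambda|\le\|S(\beta)\|=\|\beta\|$. Hence stability of $\sigma I_2+S(h)$ implies

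$$
|\alpha^\top\beta|\le\varepsilon\|\beta\|,\qquad\text{and}\qquad\|\alpha\|<\varepsilon\ \text{ if }\beta=0. \tag{12}
$$

Conversely, this block is stable if $\varepsilon>0$, $\alpha^\top\beta=0$, and $\|\beta\|\ge\|\alpha\|$, since then $h^\top h\le0$.

*The blocks.* A *scalar block* $f$ means $fI_2$. The first block is the scalar block $\sigma$. For each matrix $F$ among the $F_m$ and $F'_m$, introduce a new parameter $a\in\mathbb C^3$ and the five scalar blocks

$$
\sigma\pm\big(a_1-(F\omega)_1\big),\qquad\sigma\pm\big(a_2-(F\omega)_2\big),\qquad a_3-5\sigma. \tag{13}
$$

Add the three blocks $\sigma I_2+S(C_la)$, $l=0,1,2$, where

$$
C_0a=a,\qquad C_1a=(5a_1+3a_3,\ 5a_2,\ 4a_3),\qquad C_2a=(5a_1,\ 5a_2+3a_3,\ 4a_3).
$$

The $C_l$ are invertible and have norm less than $7$. For real $\alpha,\beta$,

$$
(C_l\alpha)^\top(C_l\beta)=25\,\alpha^\top\beta+15(\alpha_l\beta_3+\alpha_3\beta_l),\qquad l=1,2. \tag{14}
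$$

Finally, for each $m$, add the scalar block $a_3-a'_3-15\sigma$, where $a$ and $a'$ belong to $F_m$ and $F'_m$.

*Proof of (b).* Fix $F$ and write $a=\alpha+\mathrm j\beta$. By (13), $\alpha_3>5\varepsilon$, so $\beta\neq0$ by (12). Equations (12) and (14) give $|\alpha_l\beta_3+\alpha_3\beta_l|\le3\varepsilon\|\beta\|$ for $l=1,2$. Therefore

$$
\left\|\begin{bmatrix}\alpha_3&0&\alpha_1\\0&\alpha_3&\alpha_2\\\alpha_1&\alpha_2&\alpha_3\end{bmatrix}\beta\right\|\le\sqrt{19}\,\varepsilon\|\beta\|<5\varepsilon\|\beta\| .
$$

This symmetric matrix has eigenvalues $\alpha_3$ and $\alpha_3\pm\|(\alpha_1,\alpha_2)\|$, and one of them must have modulus less than $5\varepsilon$. Since $\alpha_3>5\varepsilon$, it is $\alpha_3-\|(\alpha_1,\alpha_2)\|$. Also, (13) gives $\|(\alpha_1,\alpha_2)-Fx\|<\sqrt2\,\varepsilon$. Thus

$$
\big|\alpha_3-\|Fx\|\big|<7\varepsilon .
$$

The last scalar blocks now give $r_m-r'_m>15\varepsilon-14\varepsilon=\varepsilon$. Moreover, $\|Fx\|<\mathrm{Re}(a_3-5\sigma)+12\varepsilon\le13\rho(T)$.

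*Proof of (a).* Take $\omega=x$ and a small real $\sigma>0$. For each $F$, set

$$
\alpha=(Fx,\ \|Fx\|),\qquad\beta=\gamma\,(Fx,\ -\|Fx\|),\qquad\gamma>0.
$$

All scalar blocks are stable. We have $\alpha^\top\beta=0$, and (14) gives $(C_l\alpha)^\top(C_l\beta)=0$ for $l=1,2$. For large $\gamma$, also $\|C_l\beta\|\ge\|C_l\alpha\|$ for $l=0,1,2$. The remaining blocks are therefore stable.

### Real case

Let $K(\xi)$ be the skew-symmetric matrix with $K(\xi)v=\xi\times v$. Introduce further parameters $\zeta$ and $t_m$. The blocks are $\sigma I_3$ and

$$
\sigma\,\mathrm{diag}\{2,-1,1\}+K(0,0,\zeta), \tag{15}
$$

$$
\sigma\,\mathrm{diag}\{1,1,-1\}+K(F_m\omega,\ t_m\pm434\zeta), \tag{16}
$$

$$
\sigma\,\mathrm{diag}\{-1,-1,4\}+K(2F'_m\omega,\ t_m), \tag{17}
$$

for all $m$ and both signs. For each linear form $f$ that occurs as a coordinate of an argument of $K$ in (15)–(17), add the block $\sigma I_3+K(0,0,f)$. Its eigenvalues are $\sigma$ and $\sigma\pm\mathrm jf$, so it is stable exactly when

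$$
|\mathrm{Im}\,f|<\varepsilon. \tag{18}
$$

*Proof of (b).* These last blocks give $|f|\le\rho(T)$, and hence $r_m\le\sqrt2\,\rho(T)$.

Put $z=\mathrm{Re}\,\zeta$. The upper $2\times2$ part of (15) has trace $\sigma$ and determinant $\zeta^2-2\sigma^2$. The sum of the reciprocals of its eigenvalues has positive real part, so $\mathrm{Re}\big((\zeta^2-2\sigma^2)\bar\sigma\big)>0$. Using (18),

$$
2|\sigma|^2\varepsilon<\mathrm{Re}(\zeta^2\bar\sigma)\le\varepsilon\big(z^2+2|z||\sigma|\big).
$$

This forces

$$
|\sigma|<2|z|. \tag{19}
$$

Next, write a block (16) or (17) as $\sigma D+K(\xi+\mathrm j\xi')$ with $\xi,\xi'$ real. We claim that

$$
\xi^\top D\xi\ge-144\,|\sigma|\,\|\xi\|. \tag{20}
$$

If $\|\xi\|\le12|\sigma|$, this follows from $D\succeq-I_3$. Otherwise, write the block as $K(\xi)+E$. By (18), $\|E\|\le6|\sigma|$, and the Hermitian part $H=\varepsilon D+\mathrm jK(\xi')$ of the block has norm at most $6\varepsilon$.

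The matrix $K(\xi)$ is normal, with eigenvalues $0$ and $\pm\mathrm j\|\xi\|$. For $s\in[0,1]$, the eigenvalues of $K(\xi)+sE$ stay within $6|\sigma|$ of these three points, and the disc around zero is disjoint from the other two. By continuity, the block has an eigenvalue $\lambda$ with $|\lambda|\le6|\sigma|$. Let $v$ be a unit eigenvector for $\lambda$, and let $\hat\xi=\xi/\|\xi\|$. Then

$$
\theta:=\|v-\hat\xi\hat\xi^\top v\|=\frac{\|K(\xi)v\|}{\|\xi\|}\le\frac{12|\sigma|}{\|\xi\|}.
$$

The matrix $vv^*-\hat\xi\hat\xi^\top$ has eigenvalues $0,\pm\theta$. Therefore

$$
0<\mathrm{Re}\,\lambda=v^*Hv\le\hat\xi^\top H\hat\xi+2\theta\|H\|\le\varepsilon\Big(\hat\xi^\top D\hat\xi+\frac{144|\sigma|}{\|\xi\|}\Big),
$$

which proves (20).

Let $t=|\mathrm{Re}\,t_m|$ and $t'=t+434|z|$. Apply (20) to (16), with the appropriate sign, and to (17). This gives

$$
r_m^2-t'^2\ge-144|\sigma|(r_m+t'),\qquad 4t^2-4(r'_m)^2\ge-288|\sigma|(r'_m+t).
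$$

Hence $r_m\ge t'-144|\sigma|$ and $t\ge r'_m-72|\sigma|$. By (19),

$$
r_m-r'_m\ge434|z|-216|\sigma|>|\sigma|\ge\varepsilon .
$$

*Proof of (a).* Take $\omega=x$, a real $t_m$ with $r'_m<t_m<\min\{r_m,2r'_m\}$, and $\zeta>0$ so small that $0<t_m\pm434\zeta<r_m$ for all $m$. Each block $\sigma D+K(\xi)$ in (15)–(17) then satisfies

$$
0<\xi^\top D\xi<\|\xi\|^2\,\mathrm{Tr}\,D .
$$

Its characteristic polynomial is $\lambda^3-p_1\lambda^2+p_2\lambda-p_3$, where

$$
p_1=\sigma\,\mathrm{Tr}\,D,\qquad p_2=\|\xi\|^2+O(\sigma^2),\qquad p_3=\sigma\,\xi^\top D\xi+O(\sigma^3).
$$

For small $\sigma>0$, the Routh–Hurwitz conditions $p_1>0$ and $0<p_3<p_1p_2$ hold. Condition (18) holds because all parameters are real. Thus $T$ is real and stable. ∎

## Appendix D. Proof of Theorem 3

*Membership.* Keep the linear conditions in (3). Replace the spectral condition by the following equations in additional matrix unknowns $Q,C,X,Y$:

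$$
\mathcal U^*\mathcal UQ=I_P,\qquad C=\mathcal A-\mathcal UQ\mathcal U^*,\qquad X=I_N+Y^*Y,\qquad X-C^*XC=I_N. \tag{21}
$$

The first two equations say $C=\mathcal A-\mathcal P_{\mathcal U}$. If $\rho(C)<1$, the last two are solved by $X=\sum_{i\ge0}(C^*)^iC^i$ and a suitable $Y$. Conversely, if (21) holds and $Cv=\lambda v$ with $\|v\|=1$, then

$$
(1-|\lambda|^2)\,v^*Xv=1, \tag{22}
$$

so $|\lambda|<1$. Separating real and imaginary parts gives a polynomial system of polynomial size. The requirement that $\mathcal A$ be real is linear and can be added.

*Hardness.* We use the following theorem of Mnëv and Shor [16], [17]; see [18, Sec. 4] for an exposition. Given a sign $+$ or $-$ for each triple $a<b<c$ of indices, it is $\exists\mathbb R$-complete to decide whether there are points $p_a\in\mathbb R^2$ for which every $\det(p_b-p_a,\ p_c-p_a)$ has the prescribed sign.

Each of these conditions has the form $\ell_1\ell_2-\ell_3\ell_4>0$, where $\ell_1,\dots,\ell_4$ are differences of point coordinates. It is equivalent to

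$$
\|(\ell_1+\ell_2,\ \ell_3-\ell_4)\|>\|(\ell_1-\ell_2,\ \ell_3+\ell_4)\|.
$$

We thus obtain a system (6) with entries in $\{0,\pm1\}$. By Lemma 2 and Theorem 2, the associated network is feasible exactly when this system is solvable. In the real case, a solvable system gives a real feasible matrix, while an unsolvable one excludes even complex matrices.

For larger $P$, pad all vectors with zeros. For each new coordinate $a$, attach to the first hub one new agent with vector $e_a$. By (8), its row and column vanish in every member of $\mathcal L$, so feasibility is unchanged. ∎

## Appendix E. Proof of Theorem 4

*Proof of (a).* Consider the following system in $x_0,\dots,x_d$:

$$
|x_0|>|2x_1|,\qquad |2x_d|>|x_d|,\qquad \|(2x_l,\ x_0\mp x_{l+1})\|>|x_0\pm x_{l+1}|\quad(1\le l<d).
$$

It has the form (6). For each $l$, the last two inequalities together say $x_l^2>|x_0x_{l+1}|$. One solution is $x_0=1$, $x_1=1/3$, and $x_{l+1}=x_l^2/2$. By induction, every solution satisfies

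$$
|x_d|<2^{-2^{d-1}}|x_0| .
$$

Lemma 2 and Theorem 2 give a feasible network with $N=\Theta(d)$ agents. Let $v$ be the first column of $\Omega$. For any feasible $\mathcal A$, let $T$ be associated with $I-\mathcal A$ by (5). Then

$$
v^\top\mathcal A=(1-\sigma)v^\top. \tag{23}
$$

By (4), $T$ is stable and $\rho(T)<2$. Apply (7) to the first two inequalities of the system. This gives a solution with $|x_0|<26$ and $\mathrm{Re}\,\sigma<|x_d|$. Using (4) again,

$$
|\sigma|^2<2\,\mathrm{Re}\,\sigma<52\cdot2^{-2^{d-1}} .
$$

Thus $|\sigma|\le\epsilon_N$ for a suitable absolute constant $c$ and all large $d$. Since $1-\sigma$ is an eigenvalue of $\mathcal A-\mathcal P_{\mathcal U}$, the gap is at most $\epsilon_N$.

*Proof of (b).* Take a unit vector $u\in\mathcal R(\mathcal U)$, real in the real case, and put $b=u+v$. Then $w^o=\mathcal P_{\mathcal U}b=u$, and

$$
\mathbb E\boldsymbol w_i=\mathcal A_i\big((1-\mu_i)\mathbb E\boldsymbol w_{i-1}+\mu_ib\big).
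$$

Let $g_i=u^*\mathbb E\boldsymbol w_i$ and $h_i=v^\top\mathbb E\boldsymbol w_i$. By (3) and (23),

$$
g_i=(1-\mu_i)g_{i-1}+\mu_i,\qquad h_i-g_i=(1-\sigma_i)(1-\mu_i)(h_{i-1}-g_{i-1})-\sigma_ig_i,
$$

where $g_{-1}=h_{-1}=0$, $|\sigma_i|\le\epsilon_N$, and $|1-\sigma_i|<1$. The first recursion gives $|1-g_i|\le1$, so $|g_i|\le2$. The second gives $|h_i-g_i|\le2(i+1)\epsilon_N\le1/4$ in the stated range. By Jensen's inequality and the orthogonality of $u$ and $v$,

$$
\mathbb E\|w^o-\boldsymbol w_i\|^2\ge|1-g_i|^2+|h_i|^2\ge\tfrac12\big(1-|h_i-g_i|\big)^2\ge\tfrac9{32}>\tfrac14 .
$$

*Proof of the converse.* We use a standard bound from real algebraic geometry; see [23] and the refined form of [18, Theorem 3.4]. If an integer polynomial in $n$ variables, of degree at most $\Delta$ and with coefficients of at most $\tau'$ bits, has a real zero, then it has one of norm at most $2^{\tau'(\Delta+1)^{O(n)}}$.

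Apply this bound to the sum of squares of the real equations in the membership proof of Appendix D. This polynomial has degree at most six, $O(N^2)$ variables, and coefficients of $O(\tau+\log N)$ bits. Hence some solution has $\|X\|\le2^{\tau2^{O(N^2)}}$. By (22), the corresponding feasible matrix has gap at least $1/(2\|X\|)$. ∎
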